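# Limits of adaptive best arm identification under sub-Gaussian priors with a given covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for best arm identification, such as BayesGap, build a Gaussian prior from a covariance matrix and are then run on data that need not be Gaussian. We ask how strong a guarantee the covariance can support without Gaussianity. Consider $K$ arms, Gaussian noise of variance $\sigma^2$, and the centered priors that have covariance $G$ and are sub-Gaussian with variance proxy $2G$. Let $N(\epsilon)$ be the size of the smallest non-adaptive design that brings the expected maximal error of the Gaussian posterior mean down to $\epsilon$. This design has expected simple regret $O(\epsilon)$ under all of these priors.

We prove a converse for every $G$. If $\epsilon\le\sigma$, one of these priors forces regret of order $\epsilon$ on every adaptive policy with at most $cN(\epsilon)/\log K$ pulls, even a policy that knows the prior. Here $c$ is an absolute constant, and the factor $\log K$ cannot be reduced in general. For $\epsilon>\sigma$ we lose a further factor of order $\log\log K$. We also give covariances for which $\log^2K$ pulls suffice under the Gaussian prior, while another prior of the class requires $K^{1-o(1)}$.

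## 1. Introduction

In best arm identification, a decision maker spends a fixed number of noisy measurements on a set of options and is judged by the one option recommended at the end. When there are many options, it is natural to exploit their correlation, so that one measurement is informative about several of them.

Hoffman et al. (2013) do this by combining the gap-based rule of Gabillon et al. (2012) with a linear-Gaussian model. They apply their method, BayesGap, to a network of traffic sensors. Following Srinivas et al. (2010), they compute the covariance of past traffic speeds and use it as the kernel of a Gaussian prior.

Their guarantee (Corollary 1 of that paper) leaves room for improvement in two directions. For given gaps it depends on the kernel only through its diagonal, so it gives no credit for correlation. It also relies on Gaussian posterior intervals, whereas the traffic data contribute only a covariance matrix. We study how far one can go in both directions at once: what is the best guarantee that uses the whole kernel and holds for every light-tailed prior with that covariance?

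Existing results do not answer this question. Lower bounds for Bayesian best arm identification concern a given Gaussian or regular prior (Komiyama et al., 2021; Atsidakou et al., 2022). Wang et al. (2018) estimate the kernel but retain Gaussianity. Simchowitz et al. (2021) measure misspecification in total variation, which the covariance does not control.

The closest work compares adaptive and fixed designs in the worst case. For linear bandits (Soare et al., 2014), Katz-Samuels et al. (2020) chose designs by minimizing a Gaussian width, and Maiti et al. (2026) study how much adaptivity improves on fixed designs. There the parameter is not constrained by a prior, so the hard instances need not be compatible with a given kernel.

For balls in a reproducing kernel Hilbert space, Scarlett et al. (2017) prove lower bounds for the squared-exponential and Matérn kernels by hiding a bump, and Vakili et al. (2021) nearly match them without adaptivity. For deterministic algorithms with exact evaluations, bounds for general kernels are known (Xu et al., 2024), and adaptivity gives little help on convex symmetric classes (see Novak, 1988). To our knowledge, ours is the first lower bound for sub-Gaussian priors that matches a fixed design for every kernel, up to constants in accuracy and logarithms in budget. It covers randomized policies, every positive noise level, and budgets far below the rank of the kernel.

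Section 2 defines the class of priors and the design size $N(\epsilon)$. Section 3 states the lower bound, whose proof is in the appendix. Section 4 gives the corresponding upper bound. Section 5 shows that the factor $\log K$ is necessary, and that the Gaussian prior can be far easier than another prior with the same covariance.

## 2. Problem formulation

There are $K\ge2$ arms, whose mean vector $\mu\in\mathbb R^K$ is drawn from a prior. In round $t\le T$ a policy selects an arm $a_t$ and observes $y_t=\mu_{a_t}+\sigma\varepsilon_t$, where $\sigma>0$ and the $\varepsilon_t$ are independent standard normals. It then recommends an arm $\Omega$ and incurs the simple regret

$$R=\max_k\mu_k-\mu_\Omega .$$

Policies may be adaptive and randomized. Probabilities and expectations include the draw of $\mu$.

Fix a positive semidefinite matrix $G$, and write $G=UU^\top$, where $U$ has rows $u_k^\top$. Let $\mathcal P(G)$ be the set of priors with

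$$\mathbb E\mu=0,\qquad \mathbb E\mu\mu^\top=G,\qquad \mathbb Ee^{\langle x,\mu\rangle}\le e^{x^\top Gx}\quad\text{for all }x\in\mathbb R^K. \tag{1}$$

The Gaussian prior $\mathcal N(0,G)$ satisfies the last condition with half the exponent.

A *design* is a fixed list $S$ of arms, with repetitions allowed. Subscripts $S$ select the corresponding entries, rows and columns. For a covariance $\Sigma$, the Gaussian posterior covariance after pulling $S$ is

$$\Sigma|S=\Sigma-\Sigma_{\cdot S}(\Sigma_{SS}+\sigma^2I)^{-1}\Sigma_{S\cdot}.$$

For $X\sim\mathcal N(0,\Sigma)$, define the *width* and the *diameter*

$$w(\Sigma)=\mathbb E\max_kX_k,\qquad s(\Sigma)=\max_{k,l}\sqrt{\operatorname{Var}(X_k-X_l)}.$$

Our measure of hardness is

$$N(\epsilon)=\min\{|S|:\ w(G|S)\le\epsilon\}. \tag{2}$$

It depends only on $G$, $\sigma$ and $\epsilon$, and it is nonincreasing in $\epsilon$. Pulling all arms equally often shows that $N(\epsilon)\le K\lceil2\sigma^2\epsilon^{-2}\log K\rceil$. Correlation can make it much smaller than $K$. We also write $\operatorname{osc}(x)=\max_kx_k-\min_kx_k$.

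## 3. A general lower bound

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $G$ be any $K\times K$ covariance matrix, let $\sigma,\epsilon>0$, and put*

$$\Lambda=\begin{cases}\log K&\text{if }\epsilon\le\sigma,\\ \log K\cdot\log\log(8K)&\text{if }\epsilon>\sigma.\end{cases}$$

*If $1\le T\le cN(\epsilon)/\Lambda$, then there is a prior in $\mathcal P(G)$ under which every policy with budget $T$ satisfies*

$$\mathbb ER\ge c\epsilon\qquad\text{and}\qquad\Pr(R>c\epsilon)\ge c .$$

The prior is chosen before the policy. The theorem therefore applies to the Bayes-optimal policy for that prior, and to gap-based exploration with any uncertainty model. Since $N(\epsilon)$ is the cost of estimating all differences between arms, it says that finding one good arm is almost as costly as estimating all of them, in the worst case over $\mathcal P(G)$.

The proof uses the smoothed width

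$$F_\beta(\Sigma)=\mathbb E\log\sum_ke^{\beta X_k},\qquad X\sim\mathcal N(0,\Sigma), \tag{3}$$

as a potential. If some batch of $T$ pulls always lowers it by a constant, then $O(\log K)$ batches halve the width, which leads to a small design.

Otherwise we reach a covariance at which no batch makes progress. The drop in $F_\beta$ is exactly a Kullback–Leibler divergence, so no fixed batch then reveals much about an arm $\kappa$ drawn from the softmax of $X$. We use the profile $\mathbb E[X\mid\kappa]$ as a hidden bump. It is sub-Gaussian by Jensen's inequality, its average height is comparable to the width, and a small Gaussian background hides it from adaptive policies as well.

## 4. Exploration with a fixed design

For a fixed design, the Gaussian posterior mean is a fixed linear function of the data. Its error can therefore be bounded without a Gaussian prior. A similar observation underlies the analysis of Vakili et al. (2021).

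**Proposition 1.** *Pull a design $S$, compute $\hat\mu=G_{\cdot S}(G_{SS}+\sigma^2I)^{-1}y$, and recommend an arm maximizing $\hat\mu$. There is an absolute constant $C$ such that, under every prior in $\mathcal P(G)$ and for every $z\ge0$,*

$$\mathbb ER\le C\,w(G|S),\qquad \Pr\big(R>C\,w(G|S)+Cz\,s(G|S)\big)\le2e^{-z^2}.$$

*Proof.* The error has the form $Z=\mu-\hat\mu=A\mu+B\varepsilon$ for fixed matrices $A$ and $B$. Computing its covariance under the Gaussian prior gives $AGA^\top+BB^\top=G|S$. By (1) and independence of the noise, $\mathbb Ee^{\langle x,Z\rangle}\le e^{x^\top(G|S)x}$. Since $R\le\operatorname{osc}(Z)$, both claims follow from Lemma C4. □

Let $T^*(\epsilon)$ be the least positive budget for which each prior in $\mathcal P(G)$ admits a policy with $\mathbb ER\le\epsilon$.

**Corollary 1.** *There is an absolute constant $C$ such that, for every $G$ and $0<\epsilon\le\sigma/C$,*

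$$\frac{N(C\epsilon)}{C\log K}\ \le\ T^*(\epsilon)\ \le\ \max\{1,N(\epsilon/C)\}.$$

*For larger $\epsilon$ the same holds with $\log K\cdot\log\log(8K)$ in place of $\log K$.*

*Proof.* Apply Theorem 1 at accuracy $2\epsilon/c$ for the lower bound, and Proposition 1 for the upper bound. □

At its worst-case hardness $K/\epsilon^2$ and under a broad prior, the bound of Hoffman et al. is informative only for budgets of order at least $\sigma^2K\epsilon^{-2}\log K$. By Corollary 1, correlation allows this to be replaced by $N(\epsilon/C)$, and no guarantee that is uniform over $\mathcal P(G)$ can go much further.

## 5. Examples

### 5.1. Uncorrelated arms

The factor $\log K$ in Theorem 1 cannot be replaced by $o(\log K)$. To see this, take $G=I$, $\sigma=1$ and $\epsilon=(\log K)^{-1/2}$, with $K$ large.

A design of size $N$ pulls at least half of the arms at most $2N/K$ times. Its posterior width is thus at least a constant times $\sqrt{\log K/(1+2N/K)}$. Hence $N(\epsilon)$ is at least a constant times $K\log^2K$.

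On the other hand, the MOSS policy has expected cumulative regret at most $39\sqrt{KT}+K\operatorname{osc}(\mu)$ for every $\mu$ (Lattimore & Szepesvári, 2020, Theorem 9.1). Condition (1) gives $\mathbb E\operatorname{osc}(\mu)\le4\sqrt{\log K}$. Run MOSS for $T=\lceil AK\log K\rceil$ rounds and recommend the arm pulled in a uniformly random round. Under every prior in $\mathcal P(I)$,

$$\mathbb ER\le\big(39/\sqrt A+4/A\big)\epsilon .$$

For any fixed $c$ and a large enough constant $A$, both conclusions of Theorem 1 fail, the second by Markov's inequality. Yet $T=O(N(\epsilon)/\log K)$.

### 5.2. Tree-structured arms

Under a Gaussian prior, adaptivity can save far more than a logarithm, as is known for Brownian motion (Grill et al., 2018). The next example shows that such a saving can vanish when some independent Gaussian coefficients are replaced by random signs. The resulting prior does not use the factor of two allowed in (1).

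**Proposition 2.** *Let $\sigma=1$. There is a sequence of covariances $G$, with $K\to\infty$, for which the following hold.*

*(a) Under $\mathcal N(0,G)$, a policy with at most $\log^2K$ pulls finds the best arm with probability tending to one.*

*(b) There is a centered prior with covariance $G$ and $\mathbb Ee^{\langle x,\mu\rangle}\le e^{x^\top Gx/2}$ under which, for each fixed $\alpha\in(0,1)$, every policy with at most $K^\alpha$ pulls has $\Pr(R>1)\to1$.*

*Proof.* The arms are the $K=b^b$ leaves of a $b$-ary tree of depth $b\ge3$. Let $k(j)$ be the node at depth $j$ on the path to leaf $k$, put $\rho=b^5$, and set

$$\mu_k=\zeta_k+\sum_{j=1}^b\rho^{\,b+1-j}\,\theta_{k(j)} .$$

All variables are independent, and the $\zeta_k$ are standard normal. The $\theta_v$ are standard normal in (a) and uniform signs in (b). The two priors have the same covariance, and the moment bound in (b) follows from $\cosh x\le e^{x^2/2}$.

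For (a), start at the root. Pull one leaf below each child, move to the child with the largest observation, and repeat. This takes $b^2\le\log^2K$ pulls.

With probability at least $1-4Ke^{-2b^2}$, all coefficients and noise variables are at most $2b$ in absolute value. On this event, the levels deeper than $j$, the leaf term and the noise together contribute at most $6b\rho^{b-j}$ in absolute value. Now follow the path that always takes the child with the largest $\theta$. With probability at least $1-b^3\cdot12b/\rho=1-12/b$, all pairs of siblings along this path differ by more than $12b/\rho$. When both events hold, the policy follows this path and it ends at the best arm.

For (b), let $Z$ count the leaves whose signs are all positive. This is generation $b$ of a branching process with offspring law $\mathrm{Bin}(b,1/2)$. Hence $\mathbb EZ=K2^{-b}$ and $\operatorname{Var}Z\le(\mathbb EZ)^2/(b-2)$. With probability tending to one, $Z\ge K2^{-b-1}=K^{1-o(1)}$, and the largest $\zeta_k$ among these leaves is $(1-o(1))\sqrt{2\log K}$.

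A policy pulls or recommends at most $K^\alpha+1$ distinct leaves. Even if it is told all the signs, their values $\zeta_k$, listed in order of first use, form an initial segment of an independent standard normal sequence. Thus $\zeta_\Omega\le(1+o(1))\sqrt{2\alpha\log K}$ with probability tending to one. It follows that $R\ge(1-\sqrt\alpha-o(1))\sqrt{2\log K}$ with probability tending to one. □

## 6. Conclusion

For every kernel, a fixed design nearly attains the best guarantee that holds across the class (1). Up to constant factors in accuracy, adaptivity and knowledge of the prior together save at most a factor of order $\log K$ when $\epsilon\le\sigma$, and this order is attained. Larger savings require more information, such as Gaussianity or favorable gaps.

The lower bound is a worst case over priors, so it does not preclude gains on particular data. Its constant is very small and we have not optimized it. We do not know whether the factor $\log\log K$ is needed when $\epsilon>\sigma$.

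## References

A. Atsidakou, S. Katariya, S. Sanghavi, and B. Kveton. Bayesian fixed-budget best-arm identification. arXiv:2211.08572, 2022.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 33, 1979.

V. Gabillon, M. Ghavamzadeh, and A. Lazaric. Best arm identification: A unified approach to fixed budget and fixed confidence. In *NeurIPS*, 2012.

S. Goreinov and E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. In *NeurIPS*, 2018.

M. Hoffman, B. Shahriari, and N. de Freitas. Best arm identification via Bayesian gap-based exploration. Preprint, 2013.

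J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound. In *NeurIPS*, 2020.

J. Komiyama, K. Ariu, M. Kato, and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885, 2021.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182, 2015.

S. Nitzan, A. Olevskii, and A. Ulanovskii. Exponential frames on unbounded sets. *Proceedings of the AMS*, 144, 2016.

E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

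J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *COLT*, 2017.

M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. In *NeurIPS*, 2021.

M. Soare, A. Lazaric, and R. Munos. Best-arm identification in linear bandits. In *NeurIPS*, 2014.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. In *NeurIPS*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Wang, B. Kim, and L. Kaelbling. Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. In *NeurIPS*, 2018.

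W. Xu, Y. Jiang, E. Maddalena, and C. Jones. Lower bounds on the noiseless worst-case complexity of efficient global optimization. *Journal of Optimization Theory and Applications*, 2024.

## A. Proof of Theorem 1

Throughout the appendix, put

$$\eta=\frac1{300},\qquad\gamma=\frac{\eta^5}{40},\qquad\epsilon_0=\frac{\epsilon}{30},\qquad n=\frac{5T\log K}{\gamma}.$$

Call a covariance $\Sigma$ with $w(\Sigma)>0$ *stable* if there is a $\beta\ge2\log K/w(\Sigma)$ such that

$$F_\beta(\Sigma)-F_\beta(\Sigma|S)\le\gamma\quad\text{for every design }S\text{ of size }T. \tag{4}$$

*Proof.* If some stable $\Sigma\preceq G$ has $w(\Sigma)>\epsilon_0$, then Lemma B1 gives the theorem for any $c\le2^{-11}$. It remains to rule out the alternative:

$$\text{no stable }\Sigma\preceq G\text{ has }w(\Sigma)>\epsilon_0. \tag{5}$$

Assume that (5) holds.

**Case 1:** $\epsilon\le\sigma$. If $N(\epsilon_0)\ge225$, Lemmas B2 and B3 give

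$$N(\epsilon_0)\le N(2\epsilon_0)+n\le\tfrac12N(\epsilon_0)+n .$$

Since $2n>225$, we have $N(\epsilon_0)\le2n$ in either event.

**Case 2:** $\epsilon>\sigma$, so that $\sigma<30\epsilon_0$. Lemmas B4 and B5 give a design of size at most $2n+1$ whose posterior width is at most

$$\sqrt{8(36+900)\log K}\;\epsilon_0\le87\epsilon_0\sqrt{\log K}.$$

Let $j=\lceil\log_2(87\sqrt{\log K})\rceil$. Applying Lemma B2 $j$ times yields

$$N(\epsilon_0)\le N(2^j\epsilon_0)+jn\le(j+3)n .$$

In both cases $N(\epsilon)\le N(\epsilon_0)\le C_0T\Lambda$ for an absolute constant $C_0$. For $c<1/C_0$ this contradicts $1\le T\le cN(\epsilon)/\Lambda$. □

## B. Lemmas

We use the elementary facts of Lemma C1 throughout.

**Lemma B1.** *Let $\Sigma\preceq G$ be stable and let $w=w(\Sigma)$. There is a prior in $\mathcal P(G)$ under which every policy with budget $T$ has $\mathbb ER\ge w/8$ and $\Pr(R>w/8)\ge2^{-11}$.*

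*Proof.* Take $\beta$ as in (4), and let $p_k(x)=e^{\beta x_k}/\sum_le^{\beta x_l}$. Draw $X\sim\mathcal N(0,\Sigma)$, and then an index $\kappa$ with law $p(X)$. Put

$$\pi_k=\Pr(\kappa=k),\qquad v^k=\mathbb E[X\mid\kappa=k]\in\mathbb R^K .$$

The quantity $\beta\sum_kp_k(x)x_k$ equals $\log\sum_ke^{\beta x_k}$ minus the entropy of $p(x)$, so it is at least $\beta\max_kx_k-\log K$. Together with Jensen's inequality and Lemma C1, this gives

$$\sum_k\pi_kv^k=0,\qquad\sum_k\pi_kv^k_k=\mathbb EX_\kappa\ge\frac w2,\qquad\sum_k\pi_k\operatorname{osc}(v^k)^2\le12w^2. \tag{6}$$

Let $P_0$ be the law of $\mu=v^\kappa+\eta\tilde X$, where $\tilde X\sim\mathcal N(0,\Sigma)$ is independent of $\kappa$.

**Step 1: a fixed design sees little of $v^\kappa$.** For a design $S$ of size $T$, define

$$M=\Sigma_{SS}+\sigma^2I,\qquad D_S(k)^2=(v^k_S)^\top M^{-1}v^k_S .$$

We claim that

$$\sum_k\pi_k\min\{1,D_S(k)^2\}\le20\gamma. \tag{7}$$

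Let $Y=X_S+\sigma\varepsilon$, with noise independent of $(X,\kappa)$, and write $X=\mathbb E[X\mid Y]+X'$. Then $X'\sim\mathcal N(0,\Sigma|S)$ is independent of $Y$. Direct substitution gives

$$\mathrm{KL}\big(p(X')\,\|\,p(X)\big)=\log\sum_ke^{\beta X_k}-\log\sum_ke^{\beta X'_k}-\beta\big\langle p(X'),\mathbb E[X\mid Y]\big\rangle .$$

The last term has mean zero by independence. The expected divergence is therefore $F_\beta(\Sigma)-F_\beta(\Sigma|S)\le\gamma$.

Draw $\kappa'$ with law $p(X')$, and let $\pi'$ be its marginal law. This index is independent of $Y$. The expected divergence above is the divergence between the laws of $(X',Y,\kappa')$ and $(X',Y,\kappa)$.

Let $\nu$ be the law of $Y$, and $\nu_k$ its law given $\kappa=k$. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and recall that $h^2\le\mathrm{KL}$. Data processing gives

$$h\big(\nu\otimes\pi',\operatorname{law}(Y,\kappa)\big)\le\sqrt\gamma,\qquad h(\pi',\pi)\le\sqrt\gamma .$$

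By the triangle inequality,

$$\sum_k\pi_kh^2(\nu,\nu_k)=h^2\big(\nu\otimes\pi,\operatorname{law}(Y,\kappa)\big)\le4\gamma. \tag{8}$$

The law $\nu_k$ has mean $v^k_S$. Conditioning on $\kappa=k$ multiplies the density of the underlying standard Gaussian variables by the log-concave function $p_k(X)$. By Lemma C2, the covariance of $\nu_k$ is therefore at most $M$.

Suppose $D=D_S(k)>0$, and put $f(y)=(v^k_S)^\top M^{-1}y/D-D/2$. This statistic has mean $-D/2$ under $\nu$, mean $D/2$ under $\nu_k$, and variance at most one under both. By Cauchy–Schwarz,

$$D^2=\Big(\int f\,d(\nu_k-\nu)\Big)^2\le2h^2(\nu,\nu_k)\int f^2\,d(\nu_k+\nu)\le h^2(\nu,\nu_k)\,(4+D^2).$$

Hence $\min\{1,D^2\}\le5h^2(\nu,\nu_k)$, and (7) follows from (8).

**Step 2: neither does an adaptive policy.** Fix a policy. Let $Q$ be the law of its pulls, observations and recommendation when $\mu=\eta\tilde X$. Let $P_k$ be the same law when $\mu=v^k+\eta\tilde X$.

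For the realized design $S$, take the lower-triangular Cholesky factorization $LL^\top=\eta^2\Sigma_{SS}+\sigma^2I$, and set $z=L^{-1}y$ and $d=L^{-1}v^k_S$. The coordinate $d_t$ is determined by $a_1,\dots,a_t$. Under $Q$, the coordinate $z_t$ is standard normal given the past and $a_t$. The policy's own probabilities cancel in the likelihood ratio, so

$$\ell=\frac{dP_k}{dQ}=\exp\sum_t\big(d_tz_t-d_t^2/2\big).$$

Since $LL^\top\succeq\eta^2M$, we also have $\|d\|^2\le D_S(k)^2/\eta^2$.

Define $\tilde\ell$ by the same formula, with $d_t$ replaced by $d_t\mathbf 1\{\sum_{r\le t}d_r^2\le\eta^2\}$. Then $\mathbb E_Q\tilde\ell=1$ and $\mathbb E_Q[-\log\tilde\ell]\le\eta^2/2$. Pinsker's inequality gives $\mathbb E_Q(1-\tilde\ell)_+\le\eta/2$. Moreover, $\ell=\tilde\ell$ unless $\|d\|^2>\eta^2$. The total variation distance $\delta_k$ between $P_k$ and $Q$ thus satisfies

$$\delta_k=\mathbb E_Q(1-\ell)_+\le\eta/2+Q\big(D_S(k)^2>\eta^4\big).$$

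The law of $S$ under $Q$ does not depend on $k$. We may therefore average over $k$ and apply (7) to each realized design, which gives

$$\sum_k\pi_k\delta_k\le\eta/2+20\gamma/\eta^4=\eta. \tag{9}$$

**Step 3: the regret under $P_0$.** We have $R\ge v^\kappa_\kappa-v^\kappa_\Omega-\eta\operatorname{osc}(\tilde X)$. By (6), (9) and Cauchy–Schwarz,

$$\sum_k\pi_k\mathbb E_{P_k}v^k_\Omega\le\mathbb E_Q\sum_k\pi_kv^k_\Omega+\sum_k\pi_k\operatorname{osc}(v^k)\,\delta_k\le0+w\sqrt{12\eta}.$$

It follows that

$$\mathbb ER\ge w\big(\tfrac12-\sqrt{12\eta}-2\eta\big)\ge w/4 .$$

Also $R\le\operatorname{osc}(v^\kappa)+\eta\operatorname{osc}(\tilde X)$, so $\sqrt{\mathbb ER^2}\le(1+\eta)\sqrt{12}\,w\le4w$. Hence $w/4\le w/8+4w\sqrt{\Pr(R>w/8)}$, which gives $\Pr(R>w/8)\ge2^{-10}$.

**Step 4: matching the covariance.** The law $P_0$ is centered. By Jensen's inequality, its covariance satisfies $G_0\preceq(1+\eta^2)\Sigma\preceq2G$, and

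$$\mathbb E_{P_0}e^{\langle x,\mu\rangle}\le e^{(1+\eta^2)x^\top\Sigma x/2}\le e^{x^\top Gx}.$$

The mixture $\frac12P_0+\frac12\mathcal N(0,2G-G_0)$ therefore belongs to $\mathcal P(G)$. It does not depend on the policy. Since $R\ge0$, it retains at least half of the expectation and half of the probability found in Step 3. □

The next lemma conditions repeatedly until a bounded potential stops falling. This pattern is familiar from correlation rounding (Raghavendra & Tan, 2012).

**Lemma B2.** *Under (5), $N(x)\le N(2x)+n$ for every $x\ge\epsilon_0$.*

*Proof.* Let $\beta=2\log K/x$. Start from a design of size $N(2x)$ with posterior width at most $2x$. Its posterior covariance has $F_\beta\le2\beta x+\log K=5\log K$.

As long as the current posterior covariance $\Sigma$ has width above $x$, it is not stable and $\beta\ge2\log K/w(\Sigma)$. We can then append $T$ pulls that lower $F_\beta$ by more than $\gamma$. Since $F_\beta\ge0$, this happens at most $5\log K/\gamma$ times. □

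The following use of the Marcus–Spielman–Srivastava theorem to halve a set of measurements is as in Nitzan et al. (2016).

**Lemma B3.** *If $x\le\sigma/30$ and $N(x)\ge225$, then $N(2x)\le N(x)/2$.*

*Proof.* Let $S=(a_1,\dots,a_N)$ attain $N=N(x)$, and put

$$A=I+\sigma^{-2}\sum_iu_{a_i}u_{a_i}^\top,\qquad q_i=\sigma^{-1}A^{-1/2}u_{a_i}.$$

Then $G|S=UA^{-1}U^\top$ and $\sum_iq_iq_i^\top\preceq I$. The average $\bar q$ satisfies $N\bar q\bar q^\top\preceq I$, so $\|\bar q\|\le1/15$. Also $\|q_i-q_j\|\le s(G|S)/\sigma\le\sqrt{2\pi}/30$. Hence $\|q_i\|\le0.151$ for every $i$.

Add vectors of norm at most $0.151$ so that the outer products sum to $I$. Lemma C3 splits all the vectors into two parts. In each part, the sum of outer products has norm at most $(2^{-1/2}+0.151)^2<3/4$.

One part contains at least half of the pulls. Delete those pulls, leaving a design $S'$. Its precision matrix is at least $A/4$, so $G|S'\preceq4(G|S)$ and $w(G|S')\le2x$. □

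The extremal problem in the next proof is a constrained version of the $\ell$-position of convex geometry (Figiel & Tomczak-Jaegermann, 1979).

**Lemma B4.** *Under (5), all the vectors $u_k$ lie within distance $6\epsilon_0$ of a subspace of dimension at most $n+1$.*

*Proof.* Let $\beta=2\log K/\epsilon_0$. Choose $\Gamma$ to maximize $\det\Gamma$ subject to

$$0\preceq\Gamma\preceq I,\qquad F_\beta(U\Gamma U^\top)\le4\log K .$$

The feasible set is compact and contains small positive multiples of $I$, so a positive definite maximizer exists. Put $\Sigma=U\Gamma U^\top\preceq G$, and note that $w(\Sigma)\le2\epsilon_0$.

Let $V$ be the span of the eigenvectors of $\Gamma$ with eigenvalue below one. Since $\Gamma$ is the identity on $V^\perp$,

$$\operatorname{dist}(u_k-u_1,V)\le\|\Gamma^{1/2}(u_k-u_1)\|\le s(\Sigma)\le6\epsilon_0 .$$

We take the subspace $V+\operatorname{span}(u_1)$, and it remains to show that $\dim V\le n$.

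Suppose $V\ne\{0\}$. The constraint on $F_\beta$ must be tight, since otherwise we could enlarge $\Gamma$ on $V$. Thus $w(\Sigma)\ge3\epsilon_0/2$.

For a standard Gaussian vector $\theta$, let

$$\psi(\theta)=\log\sum_ke^{\beta u_k^\top\Gamma^{1/2}\theta},\qquad J=\mathbb E\nabla^2\psi(\theta)\succeq0 .$$

Gaussian integration by parts gives $\mathbb E\langle\nabla\psi(\theta),H\theta\rangle=\operatorname{tr}(JH)$ for symmetric $H$. In particular,

$$\operatorname{tr}J=\mathbb E\langle\nabla\psi(\theta),\theta\rangle\le\beta w(\Sigma)\le4\log K .$$

We claim that $e^\top Je=\|J\|$ for every unit vector $e\in V$. If not, there are a unit vector $f$ and a number $\lambda>1$ with $\lambda e^\top Je<f^\top Jf$. Set $H=\lambda ee^\top-ff^\top$ and $\Gamma_t=\Gamma^{1/2}(I+tH)\Gamma^{1/2}$. Because $e\in V$, we have $0\preceq\Gamma_t\preceq I$ for small $t>0$. At $t=0$, the derivative of $\log\det\Gamma_t$ is $\lambda-1>0$, and that of $F_\beta(U\Gamma_tU^\top)$ is $\frac12\operatorname{tr}(JH)<0$. This contradicts maximality and proves the claim. Consequently,

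$$\|J\|\dim V\le\operatorname{tr}J\le4\log K. \tag{10}$$

A design $S$ of size $T$ observes $\theta$ only through the orthogonal projection $\Pi$ onto the span of the vectors $\Gamma^{1/2}u_{a_t}$. Hence $\Sigma|S\succeq U\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}U^\top$. By convexity of $\psi$,

$$F_\beta(\Sigma|S)\ge\mathbb E\psi(\theta-\Pi\theta)\ge F_\beta(\Sigma)-\operatorname{tr}(J\Pi)\ge F_\beta(\Sigma)-T\|J\| .$$

By (5), $\Sigma$ is not stable, and $\beta\ge2\log K/w(\Sigma)$. Therefore $T\|J\|>\gamma$, and (10) gives $\dim V\le4T\log K/\gamma\le n$. □

The last lemma is a form of the maximal-volume principle (see Goreinov & Tyrtyshnikov, 2001).

**Lemma B5.** *Let $m\ge1$ be an integer, and suppose that every $u_k$ is within distance $r$ of a subspace of dimension at most $m$. Then some design $S$ of size $2m-1$ has $w(G|S)\le\sqrt{8(r^2+\sigma^2)\log K}$.*

*Proof.* Choose $S$ to maximize $\det(G_{SS}+\sigma^2I)$ among designs of size $2m-1$. Append any arm $k$ to obtain $S'$, and put $M=G_{S'S'}+\sigma^2I$. By Cramer's rule and maximality, the last diagonal entry of $M^{-1}$ is the largest. That entry equals $1/((G|S)_{kk}+\sigma^2)$, so

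$$\operatorname{tr}M^{-1}\le\frac{2m}{(G|S)_{kk}+\sigma^2}.$$

Projecting onto the subspace and its complement writes $M$ as a sum of two positive semidefinite matrices. The first has rank at most $m$, and the second has trace at most $2m(r^2+\sigma^2)$. Restricting to the kernel of the first shows that the $m$ smallest eigenvalues of $M$ sum to at most $2m(r^2+\sigma^2)$. By Cauchy–Schwarz,

$$\operatorname{tr}M^{-1}\ge\frac{m}{2(r^2+\sigma^2)}.$$

Thus $(G|S)_{kk}\le4(r^2+\sigma^2)$ for every $k$, and Lemma C1 bounds the width. □

## C. Standard results

**Lemma C1.** *The functions $w$ and $F_\beta$ are nondecreasing in the positive semidefinite order. For $X\sim\mathcal N(0,\Sigma)$ and $w=w(\Sigma)$,*

$$0\le\beta w\le F_\beta(\Sigma)\le\beta w+\log K,\qquad w\le\sqrt{2\max_k\Sigma_{kk}\log K},$$

$$\mathbb E\operatorname{osc}(X)=2w,\qquad s(\Sigma)\le\sqrt{2\pi}\,w,\qquad\mathbb E\operatorname{osc}(X)^2\le12w^2 .$$

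*Proof.* Monotonicity follows by adding an independent Gaussian vector and using Jensen's inequality. The first line consists of the usual bounds on a log-sum-exp and on a Gaussian maximum. By symmetry, $\mathbb E\operatorname{osc}(X)=2w$. This is at least $\max_{k,l}\mathbb E|X_k-X_l|=\sqrt{2/\pi}\,s(\Sigma)$. Finally, the Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{osc}(X)\le s(\Sigma)^2$, and $4+2\pi<12$. □

**Lemma C2** (Brascamp & Lieb, 1976). *A probability density proportional to $e^{-\|x\|^2/2}q(x)$, with $q$ log-concave, has covariance at most $I$.*

**Lemma C3** (Marcus et al., 2015, Corollary 1.5). *If finitely many vectors satisfy $\sum_iq_iq_i^\top=I$ and $\|q_i\|\le a$, then they can be split into two parts, each with $\|\sum q_iq_i^\top\|\le(2^{-1/2}+a)^2$.*

**Lemma C4** (Talagrand, 1987; see Vershynin, 2018, Sections 8.5–8.6). *There is an absolute constant $C$ such that, if a random vector $Z$ satisfies $\mathbb Ee^{\langle x,Z\rangle}\le e^{x^\top\Sigma x}$ for all $x$, then $\mathbb E\operatorname{osc}(Z)\le Cw(\Sigma)$ and, for every $z\ge0$,*

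$$\Pr\big(\operatorname{osc}(Z)>Cw(\Sigma)+Cz\,s(\Sigma)\big)\le2e^{-z^2}.$$
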